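# Dimension-Free Strong Regret in Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong regret measures the suboptimality and the constraint violation of a learner in a constrained Markov decision process (CMDP) without letting good episodes offset bad ones. Müller et al. (2024) bounded it by $\tilde O(K^{0.93})$ over $K$ episodes. Later work reached $\tilde O(\sqrt K)$, with a leading factor that is polynomial in the numbers of states and actions. We show that this factor is transient.

On every feasible tabular CMDP with horizon $H$ and $I$ constraints, our regularized primal-dual algorithm has strong regret at most $6H\sqrt{K\log(60I/\delta)}$ with probability $1-\delta$, once $K$ exceeds an instance-dependent threshold. This is optimal up to an absolute constant. A safeguard preserves, for all $K$, the worst-case bound of any given algorithm up to logarithmic factors. For generic CMDPs, we also determine the exact leading constant of the expected strong regret.

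## 1 Introduction

In a CMDP (Altman, 1999), an agent maximizes one expected return while keeping several others above given thresholds. If the model is unknown, every policy tried during learning has consequences. Efroni et al. (2020) therefore proposed summing the *positive parts* of the errors over episodes, which gives the *strong regret*.

Müller et al. (2024) proved the first sublinear strong regret bound for a primal-dual method. With $S$ states, $A$ actions and Slater gap $\Xi$, their bound is $\mathrm{poly}(S,A,H,I,\Xi^{-1})K^{0.93}$ up to logarithms. Stradi et al. (2025) lowered the exponent to $1/2$.

In the worst case, a factor $\sqrt{H^3SA}$ is necessary even without constraints (Domingues et al., 2021). However, the hard instances behind that bound change with $K$, whereas a learner faces one fixed environment. This leads to the following question:

> ***How large must the strong regret be in a fixed CMDP, and can a primal-dual algorithm attain this rate?***

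We show that the answer is $\Theta(H\sqrt{K\log(I/\delta)})$ for the larger of the two strong regrets.

**Contributions**

- We give a primal-dual algorithm with objective regret $o(\sqrt K)$ and constraint regret at most $6H\sqrt{K\log(60I/\delta)}$ on every feasible CMDP, for all large $K$ (Theorem 5.1). The latter bound contains no $S$, $A$, $\Xi$ or $\log K$. It needs no Slater condition, safe policy or uniqueness assumption.
- We make this compatible with any worst-case $\tilde O(\sqrt K)$ guarantee, at a polylogarithmic cost (Theorem 5.1).
- We prove a matching lower bound on a single CMDP that does not change with $K$ (Theorem 5.2).
- When the primal and dual solutions are unique, we find the exact local minimax constant of the expected strong regret, and we attain it (Theorem 6.1).

### 1.1 Related Work

Square-root strong regret is known for linear programming methods (Efroni et al., 2020) and for primal-dual policy optimization (Stradi et al., 2025). Peng et al. (2026) and Zhou (2026) obtain it in linear CMDPs, the latter without strict feasibility. In all these bounds, the $\sqrt K$ term grows polynomially with the size or dimension of the model. Within the regularized framework, Kitamura et al. (2024) obtain $\tilde O(K^{6/7})$. Zuo et al. (2026) use decaying safety margins to make the violation nearly constant under Slater's condition, at the expense of the objective.

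The closest work in spirit is that of Gangrade et al. (2024) on safe linear bandits in dimension $d$. They show that one of the two strong regrets must be $\Omega(\sqrt K)$ even when gaps are large. They attain polylogarithmic objective regret on nondegenerate instances, with violation $\tilde O(d\sqrt K)$. Our objective bound is weaker than polylogarithmic, but we remove the dimension from the dominant term and determine its size.

Several of our tools are borrowed:

- The regularized Lagrangian comes from Li et al. (2021), Ding et al. (2023) and Müller et al. (2024).
- Our solver is the method of Chambolle and Pock (2016), applied with the conditional entropy studied by Neu et al. (2017).
- That entropy regularization barely biases a linear program goes back to Cominetti and San Martín (1994).
- The safeguard resembles the recovery phase of Lattimore and Szepesvári (2017).
- Section 6 uses the local asymptotic method of Hájek and Le Cam (see van der Vaart, 1998).

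## 2 Problem Formulation

**Notation** The index $i$ ranges over $[I]=\{1,\dots,I\}$, and $j$ ranges over $\{0,\dots,I\}$. We write $[z]_+=\max\{z,0\}$ and use $\|\cdot\|$ for the Euclidean norm. Given $K$ and $\delta\in(0,1)$, set
$$L=\log(9IK^2/\delta),\qquad \tau=K^{-1/7},\qquad \mu=K^{-4/7},\qquad \eta=K^{-1/84}.$$
From here on, asymptotic notation refers to $K\to\infty$ with the CMDP and $\delta$ fixed. Hidden constants may depend on these and on the constants of Assumption 5.1, but never on the episode, the policy or the data. The symbol $\tilde O$ also hides powers of $L$.

**Constrained MDPs** An episode starts in $s_1$ and has $H$ steps. At a triple $x=(h,s,a)$, the learner observes a fresh sample $(U_0,\dots,U_I,s')$ from a fixed law $\nu_x$. Here $U_j\in[0,1]$ has mean $u_j(x)$, and the next state $s'$ has law $p(\cdot|x)$. The objective reward is $r=u_0$.

A Markov policy $\pi$ has occupancy measure $d^\pi$ and value functions $V^\pi_{j,h}$. We write $V_j^\pi=V^\pi_{j,1}(s_1)$. Bold symbols such as $\mathbf V^\pi$, $\mathbf U$ and $\mathbf c$ collect the coordinates $i\in[I]$. For known thresholds $\mathbf c\in[0,H]^I$, let
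$$c_0=\max\{V_0^\pi:\ \mathbf V^\pi\ge\mathbf c\}.$$
We assume only that this problem is feasible.

**Strong Regret** Let $\Delta_j(\pi)=c_j-V_j^\pi$ and $\Delta(\pi)=\max_j[\Delta_j(\pi)]_+$. A learner that knows $K$ and plays $\pi_1,\dots,\pi_K$ incurs
$$\mathcal R_j=\sum_{k\le K}[\Delta_j(\pi_k)]_+,\qquad \mathcal R(K;r)=\mathcal R_0,\qquad \mathcal R(K;\mathbf u)=\max_i\mathcal R_i.$$

**Optimal Solutions** Let $\mathcal L(\pi,\lambda)=V_0^\pi+\lambda^\top(\mathbf V^\pi-\mathbf c)$ and $q(\lambda)=\max_\pi\mathcal L(\pi,\lambda)$. The CMDP is a feasible, bounded linear program in $d^\pi$. Hence $\Lambda^\star=\{\lambda\ge0:q(\lambda)=c_0\}$ is nonempty. Fix $\lambda^\star\in\Lambda^\star$. Every policy then satisfies
$$\Delta_0(\pi)+\sum_i\lambda_i^\star\Delta_i(\pi)\ge0. \tag{1}$$

Among the optimal policies, fix one, $\pi^\star$, that maximizes the entropy $\mathcal H(\pi)=-\mathbb E_\pi\sum_h\log\pi_h(a_h|s_h)$. Let $d^\star$ be its occupancy measure, with support $\mathcal X^\star$ and state marginals $d_h^\star(s)$. We measure distance to $\pi^\star$ by
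$$\chi(\pi)=\max_{(h,s):\,d_h^\star(s)>0}\|\pi_h(\cdot|s)-\pi_h^\star(\cdot|s)\|_1.$$

## 3 Primal-Dual Scheme

**Regularized Problem** Fix an estimated model with transitions $\hat p$ and rewards $\hat u_j\in[0,1]$. Its values, occupancy measures and entropies are $\hat V$, $\hat d$ and $\hat{\mathcal H}$. Let
$$D(\pi\|\pi')=\sum_{h,s}\hat d_h^\pi(s)\,\mathrm{KL}\big(\pi_h(\cdot|s),\pi_h'(\cdot|s)\big),$$
which is the KL divergence between trajectory laws in this model. For a threshold shift $\vartheta\in\mathbb R^I$, define
$$\hat{\mathcal L}(\pi,\lambda)=\hat V_0^\pi+\lambda^\top(\hat{\mathbf V}^\pi-\mathbf c+\vartheta)+\tau\hat{\mathcal H}(\pi)+\frac\mu2\|\lambda\|^2. \tag{2}$$
The dual domain is $[0,L]^I$. The entropy weight $\tau$ is the one used by Müller et al. (2024). The dual weight is smaller than theirs, and the shift $\vartheta$ will replace all exploration bonuses.

**Soft Planning** For a reward function $z$ and a temperature $\gamma>0$, set $W_{H+1}=0$ and
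$$Q_h(s,a)=z_h(s,a)+\langle\hat p(\cdot|h,s,a),W_{h+1}\rangle,\qquad W_h(s)=\gamma\log\sum_ae^{Q_h(s,a)/\gamma}.$$
Let $\mathrm{Soft}(z,\gamma)$ be the policy $e^{(Q_h-W_h)/\gamma}$. Telescoping along a trajectory gives, for every $\pi$,
$$\hat V_z^\pi+\gamma\hat{\mathcal H}(\pi)=W_1(s_1)-\gamma D\big(\pi\,\|\,\mathrm{Soft}(z,\gamma)\big). \tag{3}$$
Thus $\pi_\lambda=\mathrm{Soft}(\hat u_0+\lambda^\top\hat{\mathbf u},\tau)$ maximizes $\hat{\mathcal L}(\cdot,\lambda)$.

The function $\hat q(\lambda)=\hat{\mathcal L}(\pi_\lambda,\lambda)$ is smooth and strongly convex, with gradient $\hat{\mathbf V}^{\pi_\lambda}-\mathbf c+\vartheta+\mu\lambda$. Let $\hat\lambda$ minimize it over $[0,L]^I$, and let $\hat\pi=\pi_{\hat\lambda}$. By first-order optimality, $(\hat\pi,\hat\lambda)$ is a saddle point of (2).

**Updates** Let $\kappa=H\sqrt{I/(\tau\mu)}$ and $\alpha=\kappa/(1+\kappa)$. Start from the uniform policy $\pi^0$ and from $\lambda^0=\lambda^{-1}=0$. With $\bar\lambda^n=\lambda^n+\alpha(\lambda^n-\lambda^{n-1})$, iterate
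$$\pi^{n+1}=\mathrm{Soft}\big(\hat u_0+(\bar\lambda^n)^\top\hat{\mathbf u}+\kappa\tau\log\pi^n,\ (1+\kappa)\tau\big), \tag{4}$$
$$\lambda^{n+1}=\mathrm{proj}_{[0,L]^I}\Big(\alpha\lambda^n-\frac{\hat{\mathbf V}^{\pi^{n+1}}-\mathbf c+\vartheta}{(1+\kappa)\mu}\Big). \tag{5}$$
Both updates have closed form. One step costs a backward pass and a policy evaluation.

## 4 Last-Iterate Convergence

The proofs for this section are in Appendix B.

**Regularized Optimizers** Define $\Phi_n=\tau D(\hat\pi\|\pi^n)+\frac\mu2\|\hat\lambda-\lambda^n\|^2$.

**Lemma 4.1 (Regularized convergence).** *The iterates (4)–(5) satisfy $\Phi_n\le(1+\kappa)\alpha^n(H\log A+IL^2)$.*

The routine Solve iterates until this bound guarantees $\|\lambda^n-\hat\lambda\|_1\le\tau/(2HK)$. It then returns $(\pi_{\lambda^n},\lambda^n)$. Up to logarithms, this takes $H\sqrt I\,K^{5/14}$ steps.

Soft $Q$-values are $H$-Lipschitz in $\lambda$ for the $\ell_1$ norm, and softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. So the returned policy is within $1/K$ of $\hat\pi$ in $\ell_1$ at every state. In particular, its values of $\chi$ and $\Delta_j$ differ from those of $\hat\pi$ by $O(1/K)$.

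**Unregularized Error Bounds** Let $e_j(\pi)=\hat V_j^\pi-V_j^\pi$, and define
$$y_i=\max\{\vartheta_i+\mu\hat\lambda_i,\ c_i-\hat V_i^{\hat\pi}\}+e_i(\pi^\star),$$
$$\zeta=\max_j|e_j(\hat\pi)-e_j(\pi^\star)|+\tau[\hat{\mathcal H}(\hat\pi)-\hat{\mathcal H}(\pi^\star)]_+.$$

**Lemma 4.2 (Error bounds).** *If $\hat\lambda_i<L$, then $y_i=\vartheta_i+\mu\hat\lambda_i+e_i(\pi^\star)$. Moreover:*

*(a) $\Delta_0(\hat\pi)+\tau D(\pi^\star\|\hat\pi)\le-\hat\lambda^\top y+\zeta$, and $\Delta_i(\hat\pi)\le y_i+\zeta$.*

*(b) $\tau D(\pi^\star\|\hat\pi)+(\hat\lambda-\lambda^\star)^\top y\le(1+\|\lambda^\star\|_1)\zeta$.*

*(c) If $L\ge2\|\lambda^\star\|_1$, then $\Delta(\hat\pi)+\tau D(\pi^\star\|\hat\pi)=O(Lb+\zeta)$, where $b=\|\vartheta\|_\infty+\mu L+\max_i|e_i(\pi^\star)|$.*

We will show that $\zeta$ is of lower order. The only estimation error that then matters is that of the single policy $\pi^\star$, which is why $S$ and $A$ disappear.

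## 5 Online Setup

### 5.1 Empirical Model

Let $n_t(x)$ count the visits to $x$ in the first $t$ episodes. The empirical model uses sample means at visited triples and is arbitrary elsewhere. A *margin rule* chooses from past data a vector $\theta_t\in\mathbb R^I$ with $\|\theta_t\|_\infty\le2H\sqrt L$.

> **Algorithm 1: Regularized Primal-Dual Algorithm with Margins**
>
> 1. Play the uniform policy for $K_0=\lceil K^{1/3}\rceil$ episodes (the *warm-up*). Set $t=K_0$.
> 2. Call Solve on the empirical model of the first $t$ episodes, with $\vartheta=\theta_t/\sqrt t$.
> 3. Play the returned policy for $\lceil t/L\rceil$ episodes (*epoch $t$*). Increase $t$ by this number and return to step 2. Stop after $K$ episodes.

The warm-up and the epochs form at most $3L^2$ blocks. The whole run therefore uses $H\sqrt I\,K^{5/14}$ primal-dual steps, up to logarithms. In this section we use the *confidence margins*
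$$\theta_t=z_t\mathbf 1,\qquad z_t=H\sqrt{2\log\big(8IK/(t\delta)\big)}. \tag{6}$$

**Safeguard** Uniform exploration can be poor when $K$ is small. We protect against this with a base algorithm.

**Assumption 5.1 (Base algorithm).** *There are a class $\mathfrak C$ of feasible CMDPs, known constants $G\ge H$, $G'\ge0$, $\beta\ge1$, and an algorithm $\mathcal B$ with the following property. On every CMDP in $\mathfrak C$, a run of $n$ episodes with confidence parameter $\delta'$ has both strong regrets at most $(G\sqrt n+G')\log^\beta(en/\delta')$, with probability at least $1-\delta'$.*

The primal-dual method CPD-PO (Stradi et al., 2025) satisfies this on CMDPs with a known Slater gap, with $G,G'$ polynomial in $S,A,H,I,\Xi^{-1}$. The method OptCMDP (Efroni et al., 2020) satisfies it on all feasible CMDPs, with $G,G'$ polynomial in $S,A,H,I$.

> **Algorithm 2: Safeguarded Algorithm**
>
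> Set $K_1=\lceil K/L^{2\beta+2}\rceil$, $\delta'=\delta/(3K)$ and $\epsilon=(G\sqrt{K_1}+G')L^\beta/K_1$. Stop after $K$ episodes in total.
>
> 1. Run $\mathcal B$ for $K_1$ episodes. Let $\bar c_0$ be its mean observed objective return, and let $\bar c_i=c_i$.
> 2. Start Algorithm 1, with parameter $K$, on fresh data. After each episode, sum $\bar c_j$ minus the observed $j$-th return over the episodes of the current block. Raise an alarm if some sum exceeds $L\epsilon K$.
> 3. After an alarm, give all remaining episodes to a new run of $\mathcal B$.

### 5.2 Regret Analysis

The proofs for this subsection are in Appendices C and D.

For $x=(h,s,a)\in\mathcal X^\star$, let $Y_x$ be the vector $\mathbf U+\mathbf V^{\pi^\star}_{h+1}(s')$ minus its mean under $\nu_x$. For other triples, let $Y_x=0$. Let $Y^{(k)}$ be the sum of these vectors along episode $k$, and set
$$Z_t=t^{-1/2}\sum_{k\le t}Y^{(k)},\qquad \Sigma_x=\mathrm{Cov}(Y_x),\qquad \Sigma=\sum_xd^\star(x)\Sigma_x.$$
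The matrix $\Sigma$ is the on-policy case of the efficiency bound for policy evaluation (Kallus and Uehara, 2020).

**Lemma 5.1 (Stable iterates).** *Run Algorithm 1 with any margin rule on a feasible CMDP. For large $K$, the following holds on an event $\mathcal G$ of probability at least $1-1/K$.*

*(a) In every epoch, $\chi(\hat\pi)=\tilde O(\eta)$, $\Delta(\hat\pi)=\tilde O(K^{-1/6})$ and $\|Z_t\|=O(\sqrt L)$.*

*(b) In every epoch $t\ge\sqrt K$,*
$$\sqrt t\,\Delta(\hat\pi)=O(L^{3/2}),\qquad \sqrt t\,\zeta=\tilde O(\eta),\qquad \sqrt t\,e_i(\pi^\star)=Z_{t,i}+\tilde O(\eta).$$

So the entropy keeps the iterates near one optimal policy, even when there are many. It does so without the bias of order $\tau$ per episode that appears in the analysis of Müller et al. (2024). Our main result follows.

**Theorem 5.1 (Regret bound).** *Under Assumption 5.1, run Algorithm 2 on a CMDP $\mathcal M\in\mathfrak C$.*

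*(a) For every $K$ and every margin rule, with probability at least $1-\delta$,*
$$\max\{\mathcal R(K;r),\mathcal R(K;\mathbf u)\}\le17L^{3\beta+5}(G\sqrt K+G').$$

*(b) With the margins (6), there is $K_\star=K_\star(\mathcal M,\delta,G,G',\beta)$ such that for every $K\ge K_\star$, with probability at least $1-\delta$,*
$$\mathcal R(K;r)=O\big(\sqrt K/\log K\big),\qquad \mathcal R(K;\mathbf u)\le6H\sqrt{K\log(60I/\delta)}.$$

*Algorithm 1 alone satisfies (b) on every feasible CMDP, with $\mathcal R(K;r)\le K^{0.49}$.*

**Remark 5.1.** With CPD-PO as the base, Algorithm 2 is a primal-dual method throughout, and it needs only a known Slater gap. Part (a) is inherited from the base algorithm, and part (b) is the improvement. The minimax lower bound forces $K_\star$ to depend on the instance. We have not optimized it, and our proof allows it to be exponential in the problem parameters.

### 5.3 Optimality of the Rate

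The next theorem, proved in Appendix E, shows that the rate in part (b) cannot be improved, however large $K_\star$ is allowed to be.

**Theorem 5.2 (Lower bound).** *Let $H\ge2$, $I\ge1$ and $\delta\le1/100$. For every algorithm, there is one CMDP satisfying Slater's condition such that, for infinitely many $K$, with probability greater than $\delta$,*
$$\max\{\mathcal R(K;r),\mathcal R(K;\mathbf u)\}>\frac{H-1}{64}\sqrt{K\log(I/\delta)}.$$

## 6 The Exact Constant

In expectation, the best margins balance violation against suboptimality. For $Z\sim N(0,\Sigma)$, define
$$J(\theta;\lambda,\Sigma)=\max\Big\{\mathbb E[-\lambda^\top(\theta+Z)]_+,\ \max_i\mathbb E[\theta_i+Z_i]_+\Big\},\qquad \rho=\inf_{\theta\in\mathbb R^I}J(\theta;\lambda^\star,\Sigma).$$

**Balanced Margins** Use $\theta_t=0$ in the first epoch, and let $(\tilde\pi,\tilde\lambda)$ be the output of Solve. From the warm-up data, compute
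$$\tilde\Sigma=\sum_x\hat d^{\tilde\pi}(x)\,\widehat{\mathrm{Cov}}_x\big(\mathbf U+\hat{\mathbf V}^{\tilde\pi}_{h+1}(s')\big),$$
where $\widehat{\mathrm{Cov}}_x$ is the sample covariance at $x$ (zero if $x$ is unvisited). In all later epochs, use a fixed minimizer $\theta$ of the convex function $J(\cdot;\tilde\lambda,\tilde\Sigma)$ over $\|\theta\|_\infty\le H\sqrt L$.

**Local Alternatives** An algorithm tailored to one CMDP has no regret there, so we compare algorithms on shrinking neighborhoods. For $\omega\in\mathbb R^I$, let $\mathcal M_\omega$ have the same thresholds and the observation laws
$$d\nu_x^\omega\propto\exp(\omega^\top Y_x/\sqrt K)\,d\nu_x.$$
An index $\omega$ marks quantities computed in $\mathcal M_\omega$.

**Theorem 6.1 (Exact constant).** *Suppose $\Lambda^\star=\{\lambda^\star\}$. With balanced margins, Algorithm 1 satisfies*
$$\max_j\mathbb E\,\mathcal R_j\le(2\rho+o(1))\sqrt K,$$
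*and so does Algorithm 2 if $\mathcal M\in\mathfrak C$.*

*Suppose also that $d^\star$ is the only optimal occupancy measure. Then this bound holds uniformly over $\{\mathcal M_\omega:\|\omega\|\le R\}$ for every $R$. Conversely, every algorithm satisfies*
$$\lim_{R\to\infty}\liminf_{K\to\infty}\ \sup_{\|\omega\|\le R}\ \max_j\frac{\mathbb E_\omega\mathcal R_j^\omega}{\sqrt K}\ge2\rho.$$

The proof is in Appendix F.

**Remark 6.1.** For fixed $p$ and $\mathbf u$, both uniqueness conditions hold for Lebesgue-almost every feasible $(r,\mathbf c)$. Indeed, $c_0$ is convex in $r$ and concave in $\mathbf c$. It is therefore differentiable in each almost everywhere, and differentiability makes the corresponding solution unique.

**Remark 6.2.** Let $I=1$, $\Sigma=\sigma^2>0$ and $\lambda^\star>0$. Write $g(z)=\mathbb E[z+N]_+$ for a standard normal $N$. Then $\rho=\sigma g(z)$, where $z$ solves $g(z)=\lambda^\star g(-z)$. As $\lambda^\star\to\infty$, this gives $\rho\sim\sigma\sqrt{2\log\lambda^\star}$. Since $\lambda^\star\le H/\Xi$, a small Slater gap costs at most a factor of order $\sqrt{\log(H/\Xi)}$.

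## 7 Conclusion

On a fixed CMDP, strong regret is eventually governed by the difficulty of evaluating one optimal policy. A regularized primal-dual method attains the resulting rate and can retain existing worst-case guarantees up to logarithms. Three questions remain open: the best possible threshold $K_\star$, the exact constant on degenerate instances, and whether a method with one update per episode can match our bounds.

## A Properties of the Lagrangian Formulation

We use the bound of Hoffman (1952): if $P=\{z:Mz\le b\}$ is nonempty, then there is $C$ such that $\mathrm{dist}(z,P)\le C\|[Mz-b]_+\|_\infty$ for all $z$.

In any model, the entropy of a policy is the following function of its occupancy measure:
$$\mathsf H(d)=-\sum_xd(x)\log d(x)+\sum_{h,s}d_h(s)\log d_h(s).$$
On $(0,1]$, we have $|(z\log z)'|\le1+\log K+[\log(1/(Kz))]_+$, and the last term integrates to $1/K$. Hence
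$$|\mathsf H(d)-\mathsf H(d')|=O(L\|d-d'\|_1+1/K). \tag{7}$$

**Lemma A.1 (Geometry of the solution sets).** *For all $\pi$ and all $\lambda\ge0$:*

*(i) $\sum_{x\notin\mathcal X^\star}d^\pi(x)=O(\Delta(\pi))$.*

*(ii) $\mathcal H(\pi)\le\mathcal H(\pi^\star)+O(L\Delta(\pi)+1/K)$.*

*(iii) $\mathrm{dist}(\lambda,\Lambda^\star)=O(q(\lambda)-c_0)$.*

*(iv) $\|d^\pi-d^\star\|_1=O(\chi(\pi))$. Also, $|V^\pi_{j,h}(s)-V^{\pi^\star}_{j,h}(s)|=O(\chi(\pi))$ whenever $d_h^\star(s)>0$.*

*(v) If $d^\star$ is the only optimal occupancy measure, then $\chi(\pi)=O(\Delta(\pi))$.*

*Proof.* The optimal occupancy measures are cut out of the occupancy polytope by the inequalities $\langle u_j,d\rangle\ge c_j$. By Hoffman's bound, $d^\pi$ is within $O(\Delta(\pi))$ of some optimal $d'$. Since $\mathsf H(d')\le\mathsf H(d^\star)$, (7) gives (ii). Claim (v) follows by dividing by the positive numbers $d_h^\star(s)$.

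For (i), it suffices to show that every optimal $d'$ is supported in $\mathcal X^\star$. Suppose not, and choose $x=(h,s,a)$ with $d'(x)>0=d^\star(x)$ and $h$ minimal. Minimality implies $d_h^\star(s)>0$.

The function $\mathsf H$ is a sum of concave nonnegative terms, one for each step and state. Along $(1-\varepsilon)d^\star+\varepsilon d'$, each term decreases by at most $O(\varepsilon)$, while the term for $(h,s)$ increases by $\Omega(\varepsilon\log(1/\varepsilon))$. This contradicts the choice of $\pi^\star$.

For (iii), apply Hoffman's bound to $\Lambda^\star$. It is defined by $\lambda\ge0$ and the finitely many inequalities $\mathcal L(\pi,\lambda)\le c_0$ for deterministic $\pi$.

For (iv), couple the two policies from a state with $d_h^\star(s)>0$. Until they first disagree, they visit only states of this kind. So they disagree with probability at most $H\chi(\pi)$. ∎

## B Last-Iterate Convergence

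*Proof of Lemma 4.1.* By Pinsker's inequality for trajectory laws, $\|\hat{\mathbf V}^\pi-\hat{\mathbf V}^{\pi'}\|\le H\sqrt{2I\,D(\pi\|\pi')}$. Young's inequality then gives, for every $w\in\mathbb R^I$,
$$|w^\top(\hat{\mathbf V}^\pi-\hat{\mathbf V}^{\pi'})|\le\frac{\kappa\mu}2\|w\|^2+\kappa\tau D(\pi\|\pi'). \tag{8}$$
Write $w_n=\lambda^n-\lambda^{n-1}$ and $v_n=\hat{\mathbf V}^{\pi^n}-\hat{\mathbf V}^{\hat\pi}$.

Update (4) maximizes $\hat{\mathcal L}(\pi,\bar\lambda^n)-\kappa\tau D(\pi\|\pi^n)$. By (3),
$$\hat{\mathcal L}(\hat\pi,\bar\lambda^n)-\hat{\mathcal L}(\pi^{n+1},\bar\lambda^n)=\tau\big[\kappa D(\hat\pi\|\pi^n)-(1+\kappa)D(\hat\pi\|\pi^{n+1})-\kappa D(\pi^{n+1}\|\pi^n)\big].$$
Update (5) minimizes the $(1+\kappa)\mu$-strongly convex function $\hat{\mathcal L}(\pi^{n+1},\lambda)+\frac{\kappa\mu}2\|\lambda-\lambda^n\|^2$ over $[0,L]^I$. Hence
$$\hat{\mathcal L}(\pi^{n+1},\lambda^{n+1})-\hat{\mathcal L}(\pi^{n+1},\hat\lambda)\le\frac\mu2\big[\kappa\|\hat\lambda-\lambda^n\|^2-(1+\kappa)\|\hat\lambda-\lambda^{n+1}\|^2-\kappa\|w_{n+1}\|^2\big].$$
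The two left-hand sides add up to
$$\big[\hat{\mathcal L}(\hat\pi,\lambda^{n+1})-\hat{\mathcal L}(\pi^{n+1},\hat\lambda)\big]+(w_{n+1}-\alpha w_n)^\top v_{n+1},$$
and the bracket is nonnegative by the saddle point property.

Define $\Psi_n=(1+\kappa)\Phi_n+w_n^\top v_n+\frac{\kappa\mu}2\|w_n\|^2$. Adding the two displays and using (8),
$$\Psi_{n+1}\le\kappa\Phi_n+\alpha w_n^\top v_n+\alpha w_n^\top(v_{n+1}-v_n)-\kappa\tau D(\pi^{n+1}\|\pi^n)\le\alpha\Psi_n.$$
Inequality (8) also gives $\Psi_n\ge\Phi_n$. Finally, $\Psi_0=(1+\kappa)\Phi_0$ and $\Phi_0\le H\log A+IL^2$. ∎

*Proof of Lemma 4.2.* The derivative $\hat V_i^{\hat\pi}-c_i+\vartheta_i+\mu\hat\lambda_i$ of $\hat q$ is nonnegative if $\hat\lambda_i<L$, and nonpositive if $\hat\lambda_i>0$. The first fact gives the formula for $y_i$. The second, together with feasibility of $\pi^\star$, gives $\hat V_i^{\hat\pi}-\hat V_i^{\pi^\star}\le-y_i$ whenever $\hat\lambda_i>0$.

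(a) Applying (3) to $\pi^\star$ and to $\hat\pi$,
$$\hat V_0^{\pi^\star}-\hat V_0^{\hat\pi}+\tau D(\pi^\star\|\hat\pi)=\hat\lambda^\top(\hat{\mathbf V}^{\hat\pi}-\hat{\mathbf V}^{\pi^\star})+\tau\big(\hat{\mathcal H}(\hat\pi)-\hat{\mathcal H}(\pi^\star)\big).$$
Since $\hat V_0^{\pi^\star}-\hat V_0^{\hat\pi}=\Delta_0(\hat\pi)+e_0(\pi^\star)-e_0(\hat\pi)$, the first inequality follows. The second follows from $\Delta_i(\hat\pi)=c_i-\hat V_i^{\hat\pi}+e_i(\hat\pi)$.

(b) Insert (a) into (1).

(c) We always have $y_i\ge-b$. We have $y_i\le b$ unless $\hat\lambda_i=L$, and in that case $\hat\lambda_i-\lambda_i^\star\ge L/2$. So every term $(\hat\lambda_i-\lambda_i^\star)y_i$ is at least $-Lb$. By (b), both $\tau D(\pi^\star\|\hat\pi)$ and every $y_i$ are at most $O(Lb+\zeta)$. Now apply (a), using $-\hat\lambda^\top y\le ILb$. ∎

## C Properties of the Empirical Model

**Success Event** Let $\mathcal G$ be the event that the following hold for all $t\le K$ and all $x$:

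1. $|n_t(x)-\sum_{k\le t}d^{\pi_k}(x)|=O(\sqrt{tL})$.
2. If $n_t(x)\ge1$, all first and second sample moments of $(U_0,\dots,U_I,(\mathbb 1\{s'=s\})_s)$ at $x$ are within $O(\sqrt{L/n_t(x)})$ of their means.
3. No transition of probability zero has occurred.

For suitable constants, the Azuma–Hoeffding inequality and a union bound give $P(\mathcal G)\ge1-1/K$.

*Proof of Lemma 5.1.* We work on $\mathcal G$. Write
$$\epsilon_0=K^{-1/6}\sqrt L,\qquad \mathrm{err}(x)=\max_j|\hat u_j(x)-u_j(x)|+\|\hat p(\cdot|x)-p(\cdot|x)\|_1,$$
and let $\mathrm{err}(\pi)=\sum_xd^\pi(x)\,\mathrm{err}(x)$.

*Step 1: uniform accuracy.* Every reachable triple has positive probability under the uniform policy. It is therefore visited $\Omega(K^{1/3})$ times in the warm-up, and $\mathrm{err}(x)=O(\epsilon_0)$ in every epoch. For large $K$, this gives $p/2\le\hat p\le2p$ at reachable triples. Hence $2^{-H}d^\pi\le\hat d^\pi\le2^Hd^\pi$ for all $\pi$. In particular, the coupling in Lemma A.1(iv) also gives $\|\hat d^\pi-\hat d^{\pi^\star}\|_1=O(\chi(\pi))$.

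Telescoping the Bellman equations gives the simulation identity
$$e_j(\pi)=\sum_x\hat d^\pi(x)\,\xi_j^\pi(x),\qquad \xi_j^\pi(x)=\hat u_j(x)-u_j(x)+\langle\hat p(\cdot|x)-p(\cdot|x),V^\pi_{j,h+1}\rangle. \tag{9}$$
Thus $|e_j(\pi)|=O(\mathrm{err}(\pi))$. Coupling the two models gives $\|\hat d^\pi-d^\pi\|_1\le H\,\mathrm{err}(\pi)$. By (7) and Lemma A.1(ii),
$$[\hat{\mathcal H}(\hat\pi)-\hat{\mathcal H}(\pi^\star)]_+=O\Big(L\big(\mathrm{err}(\hat\pi)+\mathrm{err}(\pi^\star)+\Delta(\hat\pi)\big)+1/K\Big). \tag{10}$$

*Step 2: part (a).* In Lemma 4.2(c), we have $b=O(\epsilon_0)$. Entropies are bounded, so $\zeta=O(\tau)$ and hence $\Delta(\hat\pi)=O(\tau)$. Now (10) improves the bound on $\zeta$ to $O(\epsilon_0+L\tau^2)=O(\epsilon_0)$. A second use of Lemma 4.2(c) gives
$$\Delta(\hat\pi)+\tau D(\pi^\star\|\hat\pi)=O(L\epsilon_0).$$
By Pinsker's inequality and $\hat d^{\pi^\star}\ge2^{-H}d^\star$,
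$$\chi(\hat\pi)^2=O\big(D(\pi^\star\|\hat\pi)\big)=\tilde O(K^{-1/6+1/7})=\tilde O(\eta^2).$$
For $x\in\mathcal X^\star$, the number $\xi_i^{\pi^\star}(x)$ is the sample mean of the $i$-th coordinate of $Y_x$. Therefore
$$Z_{t,i}=t^{-1/2}\sum_{x\in\mathcal X^\star}n_t(x)\,\xi_i^{\pi^\star}(x)=O(\sqrt L). \tag{11}$$

*Step 3: part (b).* Let $t\ge\sqrt K$. Apply part (a) and Lemma A.1(iv) to all earlier epochs. Since $K_0/t=O(\eta)$, we obtain
$$n_t(x)/t=d^\star(x)+\tilde O(\eta).$$
So $\mathrm{err}(x)=O(\sqrt{L/t})$ on $\mathcal X^\star$, and $b=O(\sqrt{L/t})$. By Lemma A.1(i), $\mathrm{err}(\pi)=O(\sqrt{L/t}+\epsilon_0\Delta(\pi))$ for every $\pi$.

Now compare (9) for $\hat\pi$ and $\pi^\star$. Each $x\in\mathcal X^\star$ contributes $O(\chi(\hat\pi)\sqrt{L/t})$ to the difference. Here Lemma A.1(iv) applies because $\pi^\star$ reaches every possible successor of $x$. The other triples contribute $O(\epsilon_0\Delta(\hat\pi))$ in total, by Lemma A.1(i). Together with (10), this yields
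$$\zeta=\tilde O(\eta)\big(t^{-1/2}+\Delta(\hat\pi)\big).$$
Lemma 4.2(c) now gives $\Delta(\hat\pi)\le O(L^{3/2}/\sqrt t)+o(1)\Delta(\hat\pi)$, which proves the first two claims. Finally, (9) and (11) give
$$\sqrt t\,e_i(\pi^\star)-Z_{t,i}=\sqrt t\sum_{x\in\mathcal X^\star}\big(\hat d^{\pi^\star}(x)-n_t(x)/t\big)\,\xi_i^{\pi^\star}(x)=\tilde O(\eta).$$
∎

## D Regret Analysis

Call an episode of Algorithm 1 *late* if its epoch $t(k)$ is at least $\sqrt K$. At most $2\sqrt K$ episodes are not late. On $\mathcal G$, they contribute $\tilde O(K^{1/3})$ to each regret, by Lemma 5.1(a) and the length of the warm-up.

Since $t(k)\ge(k-1)/(1+1/L)$, every positive decreasing function $f$ on $(0,K]$ satisfies
$$\sum_{k>K_0}f(t(k))\le(1+1/L)\int_0^Kf(t)\,dt. \tag{12}$$

We use the inequality of Freedman (1975). If a martingale $M$ starts at zero, has increments bounded by $C$ and has predictable variation $\langle M\rangle$, then
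$$P\big(\exists t:\ |M_t|\ge m,\ \langle M\rangle_t\le v\big)\le2\exp\big(-m^2/(2v+2Cm/3)\big).$$

**Lemma D.1 (Valid margins).** *For large $K$, with probability at least $1-\delta/2-1/K$, the event $\mathcal G$ holds and $\|Z_t\|_\infty\le z_t$ for all $t\in[\sqrt K,K]$.*

*Proof.* Under $\pi^\star$, the centered $i$-th return is a sum of orthogonal martingale increments. These are the $i$-th coordinates of the $Y_x$ and the advantages of the chosen actions. The return lies in $[0,H]$, so $\Sigma_{ii}\le H^2/4$.

The martingale $M_t=\sqrt t\,Z_{t,i}$ has increments bounded by $H^2$. Their conditional variances are $\sum_xd^{\pi_k}(x)(\Sigma_x)_{ii}=\Sigma_{ii}+O(\chi(\pi_k))$. On $\mathcal G$, we thus have $\langle M\rangle_t\le tH^2/3$ for all $t\ge\sqrt K$.

For each $l\ge1$ with $T=2^{1-l}K\ge\sqrt K$, take
$$v=TH^2/3,\qquad m=H\sqrt{T\log(2^{l+2}I/\delta)}.$$
For large $K$ we have $m\le T/2$, so Freedman's bound is at most $2e^{-m^2/(TH^2)}=2^{-l-1}\delta/I$. For $t\in(T/2,T]$, we have $m\le z_t\sqrt t$. A union bound over $l$ and $i$ finishes the proof. ∎

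*Proof of Theorem 5.1.* We first treat Algorithm 1, and then the safeguard.

*Algorithm 1.* Work on the event of Lemma D.1 and fix an epoch $t\ge\sqrt K$. By Lemma 5.1(b), for every $i$,
$$\sqrt t\,y_i\ge z_t+Z_{t,i}-\tilde O(\eta)\ge-\tilde O(\eta).$$
Since $\hat\lambda\in[0,L]^I$, Lemma 4.2(a) gives $\sqrt t\,\Delta_0(\hat\pi)\le\tilde O(\eta)$. Summing over episodes, $\mathcal R(K;r)=\tilde O(K^{41/84})$, which is at most $K^{0.49}$ for large $K$.

Next, let $i$ maximize $y_i$. There are two cases:

- If $\hat\lambda_i<L$, then $\sqrt t\,y_i\le2z_t+o(1)$, because $\sqrt t\,\mu L=o(1)$.
- If $\hat\lambda_i=L$, then Lemma 4.2(b) and the lower bound on the other coordinates give $(L-\|\lambda^\star\|_1)\sqrt t\,y_i\le\tilde O(\eta)$.

In both cases, Lemma 4.2(a) bounds every violation by $(2z_t+o(1))/\sqrt t$.

Under the density $1/(2\sqrt{tK})$ on $(0,K]$, the mean of $\log(K/t)$ is $2$. By Jensen's inequality,
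$$\int_0^K\frac{2z_t}{\sqrt t}\,dt\le4\sqrt2\,H\sqrt{K\big(\log(8I/\delta)+2\big)}.$$
Since $4\sqrt2<6$ and $8e^2<60$, (12) gives the claimed bound on $\mathcal R(K;\mathbf u)$. It leaves room for any further $o(\sqrt K)$ term.

*Part (a).* Let $\mathcal E$ be the event that the following two statements hold:

- Each run of $\mathcal B$ satisfies its bound.
- For every $j$ and every interval of $n$ episodes, the sum of the observed $j$-th returns is within $H\sqrt{nL}$ of the sum of the $V_j^{\pi_k}$.

By the Azuma–Hoeffding inequality, $P(\mathcal E^c)\le2\delta'+2(I+1)K^2e^{-2L}\le\delta/K$.

Work on $\mathcal E$. Since $\log(eK/\delta')\le L$, the first run of $\mathcal B$ has regrets at most $\epsilon K_1$, and the second has regrets at most $\epsilon K$. Moreover, $c_0-\bar c_0\le\epsilon+H\sqrt{L/K_1}\le2\epsilon$.

Consider a block in which $\pi$ is played $n$ times. When the block ends, by alarm or otherwise, each monitored sum is at most $L\epsilon K+H$. Therefore
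$$n\Delta_j(\pi)\le L\epsilon K+H+H\sqrt{KL}+2\epsilon K\le5L\epsilon K.$$
There are at most $3L^2$ blocks, so $\mathcal R_j\le17L^3\epsilon K$. Finally, $\epsilon K\le L^{3\beta+2}(G\sqrt K+G')$.

*Part (b).* For the analysis, let Algorithm 1 continue on fresh samples after it is stopped, until it has completed $K$ episodes. The event $\mathcal G$ refers to this full run.

On $\mathcal E$, inequality (1) gives $\bar c_0-c_0\le(1+\|\lambda^\star\|_1)\epsilon$. On $\mathcal G$, Lemma 5.1 gives $\sum_k\Delta(\pi_k)=O(L^{3/2}\sqrt K)$ over the run of Algorithm 1. Since $\epsilon K=\Omega(L^3\sqrt K)$, every monitored sum is at most $O(\epsilon K)$. So for large $K$ and any margin rule, no alarm is raised on $\mathcal E\cap\mathcal G$.

The first run of $\mathcal B$ adds at most $\epsilon K_1=O(\sqrt K/L)$ to the bounds for Algorithm 1. The total failure probability is at most $\delta/2+2/K$, which is at most $\delta$ for large $K$. ∎

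## E Lower Bound

*Proof of Theorem 5.2.*

*The family.* Let $v\in\mathcal V=[\frac12-\frac1{4I},\frac12]^I$. The actions are $0,\dots,I$, and step 1 pays nothing. Action $a$ leads to an absorbing state $(a,b)$, where the bits $b_i\sim\mathrm{Bernoulli}(v_i)$ are independent. In each remaining step, this state pays
$$r=\tfrac12\mathbb 1\{a=0\},\qquad u_i=\tfrac12\big(b_i+\mathbb 1\{a=i\}\big).$$
Set $c_i=(H-1)/4$. The uniform distribution on the actions $1,\dots,I$ is strictly feasible. If $\pi(i)$ is the probability of action $i$ at step 1, then
$$\Delta_i(\pi)=\frac{H-1}2\Big(\frac12-\pi(i)-v_i\Big),\qquad \Delta_0(\pi)=-\sum_i\Delta_i(\pi).$$

*From pointwise to uniform.* Say that a run *succeeds* if both regrets are at most the bound in the theorem. Suppose, for a contradiction, that for every $v$ the success probability is at least $1-\delta$ for all large $K$. Let $F_n$ be the set of $v$ for which this holds for all $K\ge n$.

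For fixed $K$, the law of the history is continuous in $v$ in total variation. The regrets are continuous in $v$ for each history. So the success probability is upper semicontinuous, and $F_n$ is closed. Since $\mathcal V=\bigcup_nF_n$, Baire's theorem shows that some $F_n$ contains a ball, with center $v^0$.

Let $\varepsilon=\frac14\sqrt{\log(I/\delta)/K}$. Choose $K\ge n$ so large that the ball contains $v^0-\varepsilon\mathbf 1_B$ for every $B\subseteq[I]$. Write $P_B$ for the corresponding law of the history.

*Reduction to testing.* Define
$$\hat v_i=\frac12-\frac1K\sum_k\pi_k(i),\qquad \hat B=\{i:\hat v_i\le v_i^0-7\varepsilon/8\}.$$
Success at $v$ implies $\hat v_i-v_i\le\varepsilon/8$ for all $i$, and $\sum_i(v_i-\hat v_i)\le\varepsilon/8$. The numbers $v_i-\hat v_i+\varepsilon/8$ are then nonnegative, and they sum to at most $I\varepsilon/4$. For $v=v^0-\varepsilon\mathbf 1_B$, it follows that
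$$B\subseteq\hat B,\qquad |\hat B\setminus B|\le I/4.$$

Let $m=\lfloor I/2\rfloor$. For $|B|=m$ and $i\notin B$, let $E_{B,i}=\{B\subseteq\hat B,\ i\notin\hat B\}$. By the last display, the average of $P_B(E_{B,i})$ over these pairs is at least $(1-\delta)/2$.

The likelihood ratio $dP_B/dP_{B\cup\{i\}}$ has second moment at most $(1+6\varepsilon^2)^K\le(I/\delta)^{3/8}$ under $P_{B\cup\{i\}}$. By Cauchy–Schwarz,
$$P_{B\cup\{i\}}(E_{B,i})\ge(I/\delta)^{-3/8}P_B(E_{B,i})^2.$$

For $|B'|=m+1$, the events $E_{B'\setminus\{i\},i}$ with $i\in B'$ are disjoint, and each implies failure under $P_{B'}$. Averaging over $B'$ and using Jensen's inequality,
$$\delta\ge(m+1)(I/\delta)^{-3/8}\,\frac{(1-\delta)^2}4\ge\frac I9\,(I/\delta)^{-3/8}.$$
Thus $(I/\delta)^{5/8}\le9$, which contradicts $I/\delta\ge100$. ∎

## F The Exact Constant

Let $g_0=-\lambda^\star$, and let $g_i$ be the $i$-th unit vector. Then $J(\theta;\lambda^\star,\Sigma)=\max_j\mathbb E[g_j^\top(\theta+Z)]_+$. All estimates in this appendix are uniform over $\|\omega\|\le R$, with constants that may depend on $R$.

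### F.1 Local Approximations

**Lemma F.1 (Gaussian approximation).** *Let $X_1,\dots,X_t$ be martingale differences bounded by a constant. Let $\theta$ be bounded and $\mathcal F_0$-measurable, let $f$ be $1$-Lipschitz, and let $N$ be an independent standard normal. Fix $\sigma\ge0$. If $t\to\infty$ and*
$$\bar v=\frac1t\sum_k\mathbb E\big|\mathbb E[X_k^2|\mathcal F_{k-1}]-\sigma^2\big|\to0,$$
*then $\mathbb Ef(\theta+t^{-1/2}\sum_kX_k)-\mathbb Ef(\theta+\sigma N)\to0$, uniformly in $\theta$.*

*Proof.* We use Lindeberg's argument. Convolving $f$ with $N(0,\varepsilon^2)$ changes it by at most $\varepsilon$. It makes the second derivative $O(1/\varepsilon)$ and the third $O(1/\varepsilon^2)$.

Replace $X_t,\dots,X_1$ one at a time by independent copies of $\sigma N$, and expand to second order at each replacement. The first-order terms have mean zero. The total error is $O(\varepsilon+\bar v/\varepsilon+\varepsilon^{-2}t^{-1/2})$. Let $t\to\infty$, and then $\varepsilon\to0$. ∎

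**Lemma F.2 (Local shortfalls).** *If $\lambda^\star$ and $d^\star$ are unique, then $\mathcal M_\omega$ is feasible for large $K$. Moreover, for all $\pi$ and $j$,*
$$\sqrt K\big(\Delta_j^\omega(\pi)-\Delta_j(\pi)\big)=-g_j^\top\Sigma\omega+O\big(\chi(\pi)+K^{-1/2}\big).$$

*Proof.* Passing from $\nu_x$ to $\nu_x^\omega$ changes the mean of a bounded function $F$ by $K^{-1/2}\mathbb E[FY_x]^\top\omega+O(1/K)$. Apply (9) with $\mathcal M_\omega$ in place of the empirical model. By Lemma A.1(iv),
$$\sqrt K\big(V_0^{\omega,\pi}-V_0^\pi,\ \mathbf V^{\omega,\pi}-\mathbf V^\pi\big)=(v_\omega,\ \Sigma\omega)+O\big(\chi(\pi)+K^{-1/2}\big), \tag{13}$$
where $v_\omega=O(1)$ does not depend on $\pi$. This proves the claim for $j\ge1$.

By (13), $|q_\omega(\lambda)-q(\lambda)|=O((1+\|\lambda\|)/\sqrt K)$. By Lemma A.1(iii), $q_\omega$ therefore has a minimizer $\lambda_\omega=\lambda^\star+O(K^{-1/2})$ over $\lambda\ge0$, with value $c_0+O(K^{-1/2})$. By linear programming duality, $\mathcal M_\omega$ is feasible and this value is $c_0^\omega$.

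An optimal policy $\pi_\omega$ of $\mathcal M_\omega$ thus has $\Delta(\pi_\omega)=O(K^{-1/2})$. Lemma A.1(v) gives $\chi(\pi_\omega)=O(K^{-1/2})$. The saddle point inequalities of the two CMDPs yield
$$(\mathcal L_\omega-\mathcal L)(\pi^\star,\lambda_\omega)\le c_0^\omega-c_0\le(\mathcal L_\omega-\mathcal L)(\pi_\omega,\lambda^\star).$$
By (13), both bounds equal $K^{-1/2}(v_\omega+\lambda^{\star\top}\Sigma\omega)+O(1/K)$. Subtracting the first coordinate of (13) proves the claim for $j=0$. ∎

Let $\psi_x$ be the log moment generating function of $Y_x$. The likelihood ratio of $t$ episodes is
$$\frac{dP_\omega}{dP_0}=\exp\Big(K^{-1/2}\omega^\top\sum_{k\le t}Y^{(k)}-\sum_xn_t(x)\,\psi_x(\omega/\sqrt K)\Big), \tag{14}$$
where $\psi_x(\omega/\sqrt K)=\omega^\top\Sigma_x\omega/(2K)+O(K^{-3/2})$. For $t\le2K$, the fourth power of (14) is at most a constant times $dP_{4\omega}/dP_0$. By Hölder's inequality, every event $F$ determined by these episodes satisfies
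$$P_\omega(F)=O\big(P_0(F)^{3/4}\big). \tag{15}$$

### F.2 Upper Bound in Theorem 6.1

If $d^\star$ is not unique, take $\omega=0$ throughout; Lemma F.2 is then not needed.

Define $\mathcal G$ and $\mathcal E$ with respect to $\mathcal M$. By (15), their complements contribute $O(K^{1/4})$ to the expected regret under $P_\omega$. On their intersection, no alarm is raised. Since $\Delta_j^\omega=\Delta_j+O(K^{-1/2})$, the first run of $\mathcal B$ and the episodes that are not late contribute $o(\sqrt K)$. It remains to bound the late episodes of Algorithm 1 on $\mathcal G$.

*The margins.* On $[0,L]^I$, we have $|\hat q-q|=O(L\epsilon_0+\tau+\mu L^2)=O(\tau)$. Lemma A.1(iii) then gives $\hat\lambda=\lambda^\star+O(\tau)$ in every epoch. In particular, $\tilde\lambda=\lambda^\star+O(\tau)$.

Since $\chi(\tilde\pi)=o(1)$ and the sample moments converge, $\tilde\Sigma=\Sigma+o(1)$. So $J(\cdot;\tilde\lambda,\tilde\Sigma)-J(\cdot;\lambda^\star,\Sigma)\to0$ uniformly on the box $\|\theta\|_\infty\le H\sqrt L$. These boxes exhaust $\mathbb R^I$, and hence $J(\theta;\lambda^\star,\Sigma)\le\rho+o(1)$ on $\mathcal G$. Outside $\mathcal G$, this quantity is $O(\sqrt L)$.

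*One late epoch.* For large $K$, no coordinate of $\hat\lambda$ equals $L$. So $\sqrt t\,y=\theta+Z_t+\tilde O(\eta)$. Since $\|\theta+Z_t\|=O(\sqrt L)$, Lemmas 4.2(a), 5.1 and F.2 give, on $\mathcal G$,
$$\sqrt t\,\Delta_j^\omega(\hat\pi)\le g_j^\top\big(\theta+Z_t-\sqrt{t/K}\,\Sigma\omega\big)+o(1).$$

Under $P_\omega$, the vector $Y^{(k)}$ has conditional mean $K^{-1/2}(\Sigma\omega+O(\chi(\pi_k)+K^{-1/2}))$. Its conditional covariance is $\Sigma+O(\chi(\pi_k)+K^{-1/2})$. For $k>K_0$, let $X_k$ be $g_j^\top Y^{(k)}$ minus its conditional mean. For $k\le K_0$, let $X_k=0$, and include the warm-up data in $\mathcal F_0$. Then $\theta$ is $\mathcal F_0$-measurable.

On $\mathcal G$, the warm-up contributes $\sqrt{K_0/t}\,Z_{K_0}=o(1)$ to $Z_t$. The right-hand side above therefore equals
$$g_j^\top\theta+t^{-1/2}\sum_{k\le t}X_k+o(1).$$
By Lemma 5.1(a) and (15), Lemma F.1 applies with $\sigma^2=g_j^\top\Sigma g_j$. Uniformly over late epochs, it gives
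$$\sqrt t\;\mathbb E_\omega\big[\mathbb 1_{\mathcal G}\,[\Delta_j^\omega(\hat\pi)]_+\big]\le\mathbb E_\omega J(\theta;\lambda^\star,\Sigma)+o(1)\le\rho+o(1).$$
Summing with (12) yields $(2\rho+o(1))\sqrt K$. ∎

### F.3 Lower Bound in Theorem 6.1

By Sion's minimax theorem, there is a probability vector $(w_j)$ such that the loss $\ell(v)=\sum_jw_j[g_j^\top v]_+$ satisfies $\inf_\theta\mathbb E\,\ell(\theta+Z)=\rho$. This loss is nonnegative, Lipschitz and positively homogeneous.

Fix $R$, and let $C_R$ be the limit inferior in the theorem. We may assume that it is finite, and we pass to a subsequence attaining it. By Lemmas A.1(v) and F.2, $\chi(\pi)=O(\Delta^\omega(\pi)+K^{-1/2})$. Consequently,
$$\mathbb E_\omega\sum_k\chi(\pi_k)=O(\sqrt K). \tag{16}$$

*Reduction to estimation.* Let $v_k=\sqrt K(\Delta_i(\pi_k))_{i\in[I]}$. This vector depends only on the first $k-1$ episodes and the learner's own randomness. By (1), $\sqrt K\Delta_j(\pi_k)\ge g_j^\top v_k$ for all $j$. Lemma F.2 and (16) give
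$$\max_j\frac{\mathbb E_\omega\mathcal R_j^\omega}{\sqrt K}\ge\frac1K\sum_k\mathbb E_\omega\,\ell(v_k-\Sigma\omega)-o(1). \tag{17}$$

*One episode.* Fix $\phi\in(0,1]$ and let $k=\lceil\phi K\rceil$. Under $P_0$, (16) gives $n_{k-1}(x)/K\to\phi\,d^\star(x)$ in probability. By Lemma F.1 and the Cramér–Wold device, $\Gamma_K=K^{-1/2}\sum_{l<k}Y^{(l)}$ converges in law to $\Gamma\sim N(0,\phi\Sigma)$. The likelihood ratio (14) of the first $k-1$ episodes is thus
$$\exp\big(\omega^\top\Gamma_K-\phi\,\omega^\top\Sigma\omega/2+o_{P_0}(1)\big),$$
uniformly in $\|\omega\|\le R$.

Let $\Pi=N(0,\varsigma^2\mathrm{Id})$ for some $\varsigma>0$, and define
$$F_{R,\phi}(\gamma)=\inf_v\int_{\|\omega\|\le R}\ell(v-\Sigma\omega)\,e^{\omega^\top\gamma-\phi\,\omega^\top\Sigma\omega/2}\,\Pi(d\omega).$$
This function is nonnegative. It is continuous because $F_{R,\phi}(\gamma)\le e^{R\|\gamma-\gamma'\|}F_{R,\phi}(\gamma')$. Changing measure to $P_0$ and using the portmanteau theorem,
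$$\liminf_K\int_{\|\omega\|\le R}\mathbb E_\omega\,\ell(v_k-\Sigma\omega)\,\Pi(d\omega)\ge\mathbb E\,F_{R,\phi}(\Gamma).$$
Integrate (17) against $\Pi$ over the ball, which has mass at most one. Fatou's lemma in $\phi$ gives
$$C_R\ge\int_0^1\mathbb E\,F_{R,\phi}(\Gamma)\,d\phi.$$

*Removing the prior.* On all of $\mathbb R^I$, the measure $e^{\omega^\top\gamma-\phi\,\omega^\top\Sigma\omega/2}\,\Pi(d\omega)$ is a multiple $m(\gamma)$ of a Gaussian law with covariance $(\phi\Sigma+\varsigma^{-2}\mathrm{Id})^{-1}$. By Fubini's theorem, $\mathbb E\,m(\Gamma)=1$.

As $R\to\infty$, the normalized restrictions of this law to the ball converge to it in $1$-Wasserstein distance. Since $\ell$ is Lipschitz, $F_{R,\phi}(\gamma)$ increases to
$$m(\gamma)\inf_v\mathbb E\,\ell(v+Z'),\qquad Z'\sim N\big(0,\ \Sigma(\phi\Sigma+\varsigma^{-2}\mathrm{Id})^{-1}\Sigma\big).$$
As $\varsigma\to\infty$, the covariance of $Z'$ tends to $\Sigma/\phi$. By homogeneity, the infimum tends to $\rho/\sqrt\phi$. Monotone convergence in $R$ and Fatou's lemma in $\varsigma$ now give
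$$\lim_{R\to\infty}C_R\ge\int_0^1\frac{\rho}{\sqrt\phi}\,d\phi=2\rho.$$
∎
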